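# Prediction of the Next Response in Nonparametric Regression with Dependent Errors and a Dependent Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang showed that dependence does not slow the clipped, time-averaged prediction risk in nonparametric regression, provided the Gaussian errors have known covariances, bounded variances and a white noise component. We show that the time average cannot be removed, and we determine the cost of removing it. The regression class is uniformly bounded, with i.i.d. rate $\epsilon_n^2$, and the design is stationary with a known marginal law. The errors are stationary Gaussian, independent of the design, with a known spectral density between $1$ and $T$.

The minimax excess risk for the next response is at most of the order of the largest energy that the prediction filter of the errors puts on a set of frequencies of measure $\epsilon_n^2$. For a linear model with coefficients in an ellipsoid, this order is attained at every such spectral density by some design. For Hölder and monotone classes with a uniform marginal, the worst risk over designs and spectral densities has exact order $\epsilon_n^{2\gamma}$, where $\gamma=2\tau/\pi$ and $\tau\in(0,\pi/2)$ solves $\tan\tau-\tau=\pi/(T-1)$. This is polynomially slower than $\epsilon_n^2$ for every $T>1$. A single pair of design and error processes attains this rate infinitely often, up to any prescribed factor tending to zero.

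*Key words and phrases.* Dependent errors, metric entropy, minimax rate of convergence, orthogonal polynomials, prediction, stationary design.

## 1 Introduction

### 1.1 Problem of interest

Consider the model
$$Y_t=u(X_t)+\varepsilon_t, \tag{1}$$
where $u$ is an unknown member of a class $\mathcal U$. Having seen $(X_t,Y_t)_{t=1}^n$ and $X_{n+1}$, we wish to predict $Y_{n+1}$ nearly as well as a forecaster who knows $u$. Let $\epsilon_n^2$ be the minimax rate when both the design and the errors are i.i.d.

Yang (preprint, Theorem 3) studied this problem for uniformly bounded rich classes. His design has a known joint law with identical marginals. His errors are Gaussian with known covariances, bounded variances and an i.i.d. component. He proved that the excess squared error, clipped at a fixed level and averaged over the first $n$ responses, can be kept of order $\epsilon_n^2$. He interpreted this to mean that dependence in the errors, in the design, or in both does not make the next response harder to predict.

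An average over time leaves open what happens at a given time. We ask whether the conclusion holds for $Y_{n+1}$ itself in a favorable case: the two processes are stationary and independent, and the error spectrum is bounded above and below.

### 1.2 Some background

Most work on (1) with dependent errors concerns estimation of $u$. Rates under long-range dependence are given by Hall and Hart (1990), Efromovich (1999), Yang (2001), and Kulik and Raimondo (2009). Xiao et al. (2003) study gains from prewhitening.

For i.i.d. data, a cumulative risk bound yields an individual one by averaging estimators (Yang and Barron (1999)). Han, Jana and Wu (2023) extend this device to Markov chains. Han, Jiang and Wu (2024) extend it to stationary processes, at the cost of an additive memory term. That term does not tend to zero uniformly over the spectral densities considered here, because the partial autocorrelation at lag $n$ need not be small.

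The problem turns out to involve polynomials orthogonal on the unit circle. A white noise component means that the spectral density is bounded below. This is the condition under which Steklov conjectured that orthonormal polynomials stay bounded. Rakhmanov (1979) disproved the conjecture, and Aptekarev, Denisov and Tulyakov (2016) found the maximal growth. Denisov (2016) showed that polynomial growth can occur for weights bounded on both sides. For classes of weights that include these, Denisov and Rush (2016) and Alexis, Aptekarev and Denisov (2019) give $L_p$ bounds for some $p>2$. Exact prediction rates require the critical $p$ and a weak type bound at that exponent. We prove this bound in Section 4.

### 1.3 A summary of the findings

For a Hölder ball with a uniform design marginal, the minimax excess risk for $Y_{n+1}$ has the following orders. The exponent $\gamma=\gamma(T)<1$ is defined in (5).

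| | i.i.d. design | worst stationary design |
|---|---|---|
| i.i.d. errors | $\epsilon_n^2$ | $\epsilon_n^2$ |
| worst spectral density in $[1,T]$ | $\epsilon_n^2+n^{-\gamma}$ | $\epsilon_n^{2\gamma}$ |

Dependence in the design alone costs nothing. Dependence in the errors alone adds a term caused by one parameter, the mean of $u$. Together they change the exponent at every smoothness level.

The worst processes in the table depend on $n$. We also construct fixed processes, satisfying Yang's assumptions, for which a polynomial loss occurs infinitely often.

Section 2 gives definitions and Section 3 the main results. Section 4 derives the key proposition, and Section 5 contains the remaining proofs.

## 2 Risk of interest, metric entropy and the prediction filter

### 2.1 Risk for the next response

A *design* is a strictly stationary process $X=(X_t)_{t\in\mathbb Z}$ with a fixed, known marginal law $h$.

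Write $z=e^{i\theta}$ for a point of the unit circle $\mathbb T$. Integrals without a differential, the norms $\|\cdot\|_p$, and the measure $|J|$ of a set refer to normalized arc length. The errors are centered Gaussian and independent of $X$, with $E\varepsilon_t\varepsilon_{t+j}=\int z^jf$ for a known even function $f$. For $T>1$, let $\mathcal F_T$ be the set of even measurable $f$ with $1\le f\le T$.

Throughout, $N=n+1$. Let $m_{n,u}=E_u(Y_N\mid X_1,\dots,X_N,Y_1,\dots,Y_n)$ and
$$R_n(\mathcal U;X;f)=\inf_{\hat m}\sup_{u\in\mathcal U}E_u(\hat m-m_{n,u})^2 .$$
Here $\hat m$ is a function of the same observations, and it may depend on $f$ and on the law of $X$. Thus $R_n$ is the minimax excess mean squared prediction error. By convexity, allowing randomized predictors does not change it.

### 2.2 Metric entropy

Let $M(\epsilon)$ be the logarithm of the largest size of an $\epsilon$-packing of $\mathcal U$ in $L_2(h)$, and put
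$$\epsilon_n^2=\inf_{\epsilon>0}\{\epsilon^2+(1+M(\epsilon))/n\}.$$
The class is *rich* if $M(\epsilon)\to\infty$ and $\liminf M(s\epsilon)/M(\epsilon)>1$ as $\epsilon\to0$, for some $0<s<1$. For a uniformly bounded rich class with finite entropy, an i.i.d. design and i.i.d. normal errors, the minimax squared $L_2(h)$ risk for $u$ has order $\epsilon_n^2$ (Yang and Barron (1999)).

### 2.3 The prediction filter

Let $A(z)=A_n(z)=\sum_{j=0}^na_jz^j$ minimize $\int|A|^2f$ subject to $a_0=1$, and set $a_N=0$. The coefficients are real, and the best predictor of $\varepsilon_N$ from $\varepsilon_1,\dots,\varepsilon_n$ is $-\sum_{j\ge1}a_j\varepsilon_{N-j}$. Hence
$$m_{n,u}=\Lambda(u)-\sum_{j=1}^na_jY_{N-j},\qquad \Lambda(u)=\sum_{j=0}^na_ju(X_{N-j}). \tag{2}$$
So $R_n$ is the minimax risk for estimating $\Lambda(u)$. Define
$$\omega_n(f,\delta)=\sup_{|J|\le\delta}\int_J|A|^2 . \tag{3}$$
For $f\in\mathcal F_T$ we have $1\le\|A\|_2^2\le T$, and therefore $\omega_n(f,\delta)\ge\delta$ for $\delta\le1$. Changing $\delta$ by a bounded factor changes $\omega_n$ by at most a bounded factor.

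## 3 Main results

The letters $c,C$ denote positive constants that do not depend on $n$ and may change between appearances. The symbol $\asymp$ means equality of order for large $n$. We use the following assumptions.

**Assumption B1:** $|u|\le L$ for all $u\in\mathcal U$, and $M(\epsilon)<\infty$ for all $\epsilon>0$.

**Assumption B2:** The law $h$ is uniform on $[0,1)^d$, and $M(\epsilon)$ has order $\epsilon^{-d/\alpha}$ for some $\alpha>0$. There are a function $u_*$, a constant $c_0>0$, and a function $\psi$ that vanishes outside $[0,1)^d$ and equals $1$ on $[1/4,3/4]^d$, such that
$$u_*(x)+c_0K^{-\alpha}\sum_{k\in\{0,\dots,K-1\}^d}s_k\psi(Kx-k) \tag{4}$$
belongs to $\mathcal U$ for every integer $K\ge1$ and all signs $s_k=\pm1$.

**Assumption B3:** $\mathcal U$ contains the constant functions with values in some nondegenerate interval.

Hölder balls of any smoothness $\alpha>0$ satisfy all three assumptions. So do the nondecreasing functions from $[0,1)$ to $[-L,L]$, with $\alpha=d=1$ and $u_*$ linear.

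### 3.1 Risk at a given spectral density

For $\alpha>1/2$, let $\mathcal E_\alpha$ be the following linear model on $\mathbb T^{\mathbb N}$, with $h$ the product of uniform laws:
$$u(x)=\sum_{k\ge1}\theta_k\operatorname{Re}x_k,\qquad \theta_k\in\mathbb R,\quad\sum_kk^{2\alpha}\theta_k^2\le1 .$$
This class satisfies B1. Its entropy has order $\epsilon^{-1/\alpha}$, so $\epsilon_n^2\asymp n^{-2\alpha/(2\alpha+1)}$.

**Theorem 1:** *Let $n\ge3$ and $f\in\mathcal F_T$.*

1. *Under B1, every design satisfies $R_n(\mathcal U;X;f)\le C\,\omega_n(f,\epsilon_n^2)$, where $C$ depends only on $L$ and $T$.*
2. *For $\mathcal U=\mathcal E_\alpha$, some design, depending on $n$ and $f$, satisfies $R_n(\mathcal U;X;f)\ge c\,\omega_n(f,\epsilon_n^2)$, where $c$ depends only on $\alpha$.*

REMARKS: 1. The predictor in part 1 uses the law of the design only through $h$. It needs no mixing condition and no clipping of the loss.

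2. If $f\in\mathcal F_T$ has absolutely summable autocovariances, then $\sup_n\|A_n\|_\infty<\infty$ by Baxter's theorem (Simon (2005, Chapter 5)). For such $f$, part 1 gives the i.i.d. rate at every time and for every design.

### 3.2 Exact rate under a bounded spectrum

Define $\tau\in(0,\pi/2)$ and $\gamma=\gamma(T)\in(0,1)$ by
$$\tan\tau-\tau=\frac{\pi}{T-1},\qquad\gamma=\frac{2\tau}{\pi}. \tag{5}$$

**Theorem 2:** *Under B1, $R_n(\mathcal U;X;f)\le C\epsilon_n^{2\gamma}$ for all $n\ge3$, all designs and all $f\in\mathcal F_T$, with $C=C(L,T)$. Under B1 and B2,*
$$\sup_X\ \sup_{f\in\mathcal F_T}R_n(\mathcal U;X;f)\asymp\epsilon_n^{2\gamma}\asymp n^{-2\alpha\gamma/(2\alpha+d)} .$$

For $T=2,10,100$, the values of $\gamma$ are about $0.86$, $0.57$ and $0.28$. As $T\to\infty$, $\gamma\sim(24/(\pi^2T))^{1/3}$.

**Example 1:** For bounded monotone functions, Yang's average risk is $O(n^{-2/3})$. When $T=10$, the worst risk for the next response has order about $n^{-0.38}$. Yet $u(X_{n+1})$ can still be estimated at the rate $n^{-2/3}$, by Lemma 4 below. The loss arises in recovering from the data the combination of past errors that predicts $\varepsilon_{n+1}$.

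### 3.3 A comparison with an i.i.d. design

**Theorem 3:** *Let $\mathcal U$ be rich and satisfy B1 and B3, and let the design be i.i.d. Then, uniformly over $f\in\mathcal F_T$,*
$$R_n(\mathcal U;X;f)\asymp\epsilon_n^2+A_n(1)^2/n .$$
*The supremum over $\mathcal F_T$ has order $\epsilon_n^2+n^{-\gamma}$.*

For estimation under an i.i.d. design, Yang found that the risk is the sum of the i.i.d. rate and a term for the mean of $u$. Theorem 3 is the analogue for prediction. By Theorem 2, the formula fails for dependent designs.

### 3.4 Examples with fixed processes

**Theorem 4:**

1. *Assume B1 and B2, let $T>1$, and let $\delta_n\to0$. There are one $f\in\mathcal F_T$ and one ergodic design such that $R_n(\mathcal U;X;f)\ge\delta_n\epsilon_n^{2\gamma}$ for infinitely many $n$.*
2. *Assume B3. There is an even integrable $f\ge1$ such that $\limsup_nn^{s}R_n(\mathcal U;X;f)=\infty$ for every $s>0$ and every design, including the i.i.d. one.*

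*These lower bounds and that of Theorem 2 also hold when $|\hat m-m_{n,u}|$ is clipped at a fixed positive level.*

For a Hölder ball, both examples satisfy the assumptions of Yang's Theorem 3. Those assumptions therefore guarantee no polynomial rate for the next response. This is consistent with his theorem, since the difficult times can be rare.

## 4 A key proposition and its derivation

### 4.1 Upper and lower bounds for the prediction filter

Put
$$\beta=\pi/2-\tau,\qquad\kappa=\beta/\pi=(1-\gamma)/2,\qquad\rho=\cos\tau=\sin\beta .$$
Let $W(\theta)=T$ if $\cos\theta>\rho$, and $W(\theta)=1$ otherwise. Write $W_k$ for its Fourier coefficients and $r=W_0$. Then $r=1+(T-1)\tau/\pi$, and (5) gives $W_{\pm1}=(T-1)\sin\tau/\pi=\rho r$.

If $1\le V\le T$, then $\int V(\cos\theta-\rho)\le\int W(\cos\theta-\rho)=0$. Applying this to the rotations of $V$ gives
$$\Big|\int zV\Big|\le\rho\int V . \tag{6}$$

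**Proposition 1:**

1. *There is $C=C(T)$ such that, for all $n\ge1$, $f\in\mathcal F_T$ and $\lambda>0$,*
$$|\{|A|>\lambda\}|\le C\lambda^{-1/\kappa}. \tag{7}$$
*Consequently $\omega_n(f,\delta)\le C\delta^\gamma$ for all $\delta>0$, and $|A(1)|\le Cn^\kappa$.*
2. *Let $f_0\in\mathcal F_T$ be infinitely differentiable and equal to $r$ on $[-2\theta_0,2\theta_0]$, where $0<\theta_0<1$. There are $c_1>0$ and $\ell_0\ge4$, depending only on $T,f_0,\theta_0$, with the following property. For all integers $\ell,n$ with $\ell_0\le\ell\le N/2$, some $f\in\mathcal F_T$ that equals $f_0$ outside $[-2\theta_0,2\theta_0]$ satisfies*
$$A(1)\ge c_1\ell^\kappa,\qquad\sum_{j=0}^{s-1}(a_j+a_{N-j})\ge c_1\ell^\kappa\quad\text{for all integers }s\in[\ell/2,\ell]. \tag{8}$$

REMARK: A bound on the maximum of $|A|$ cannot replace (7). Even the best one, of order $n^\kappa$, gives only $n^{1-\gamma}\epsilon_n^2$ in Theorem 1, and this need not tend to zero.

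### 4.2 Proof of the upper bound

There are four steps. We first bound a partial autocorrelation. A change of variable then confines an analytic function that dominates the squared filter to a sector, up to an error. Next we prove a weak type inequality that tolerates this error, and finally we return to $A$.

Let $\mathcal P_k$ denote the complex polynomials of degree at most $k$, and let $\mathcal V=\operatorname{span}(z,\dots,z^n)$. For $P\in\mathcal P_N$, define $P^\#\in\mathcal P_N$ by $P^\#=z^N\bar P$ on $\mathbb T$. Call $P$ *symmetric* if $P=P^\#$.

Let $v$ be a weight bounded above and away from zero, not necessarily even. Let $A_v\in\mathcal P_n$ satisfy $A_v(0)=1$ and $A_v\perp\mathcal V$ in $L_2(v)$. Then $A_v$ and $A_v^\#$ span the orthogonal complement of $\mathcal V$ in $\mathcal P_N$. Put
$$\sigma_v^2=\int|A_v|^2v,\qquad\nu(v)=\sigma_v^{-2}\int A_v^\#\bar A_v\,v .$$
For even $v$, the number $\nu(v)$ is the partial autocorrelation at lag $N$.

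We use two classical facts (Simon (2005, Section 1.7)). The polynomial $A_v$ has no zeros in the closed unit disc, and the Bernstein–Szegő identity holds:
$$\int|P|^2v=\sigma_v^2\int|P/A_v|^2,\qquad P\in\mathcal P_n . \tag{9}$$

**Step 1**

**Lemma 1:** *If $p\in\mathcal P_n$ has no zeros on $\mathbb T$ and $1\le w\le T$, then $|\nu(w/|p|^2)|\le\rho$.*

Proof: The number $\nu$ is a continuous function of finitely many moments of $w/|p|^2$. By weak-star compactness, we may take $w$ to maximize $|\nu|$, and we may assume $\nu\neq0$.

Put $v=w/|p|^2$, $g=|A_v/p|^2$ and $\Theta=A_v^\#/A_v$. Then $\Theta$ is a Blaschke product of degree $N$, and
$$\nu=\int wg\,\Theta\Big/\int wg .$$
When $w$ varies, the variations of $A_v$ and $A_v^\#$ lie in $\mathcal V$, so they are orthogonal to both polynomials. The derivative of $\nu$ in a bounded direction $\dot w$ is therefore $\sigma_v^{-2}\int\dot w\,g(\Theta-\nu)$.

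Maximality forces $w=T$ almost everywhere on $\{\operatorname{Re}(\bar\nu\Theta)>|\nu|^2\}$, and $w=1$ almost everywhere on the set where the reverse inequality holds. Equality holds at only finitely many points. Thus $w=V(\Theta)$ for a function $V$ on $\mathbb T$ with $1\le V\le T$.

For $P\in\mathcal P_n$ and $k\ge1$,
$$\int\Theta^k|P/A_v|^2=\int\Theta^{k-1}PP^\#/A_v^2=0,$$
because the last integrand is analytic and $P^\#(0)=0$. So $\Theta$ maps the measure with density $|P/A_v|^2$ to a multiple of arc length. In particular,
$$\int w|P/A_v|^2=\int V\cdot\int|P/A_v|^2 .$$
Taking $P=A_v$ and then $P=p$ gives $\int w=\int V$ and $\int w/g=\int w\cdot\int1/g$. Taking $P=p$ in (9) gives $\int w=\int wg\cdot\int1/g$. Hence
$$\int wg\cdot\int w/g=\Big(\int w\Big)^2 .$$
This is equality in the Cauchy–Schwarz inequality, so $g$ is constant. Since $\Theta$ preserves arc length, $\nu=\int zV/\int V$. Now apply (6). ∎

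**Step 2**

Let $Q$ be either $A+A^\#$ or $i(A-A^\#)$. It is symmetric and orthogonal to $\mathcal V$ in $L_2(f)$. The function $H$ below is related to the Carathéodory function in the formula of Khrushchev (2001).

**Lemma 2:** *There are $C_0=C_0(T)$ and a function $H$, analytic with positive real part in the unit disc, such that $|H(0)|\le C_0$ and*
$$|Q(\zeta)|^2\le2|H(\zeta)|,\qquad|\arg H(\zeta)|\le\beta+C_0|\zeta|^N\qquad(|\zeta|<1).$$

Proof: Let $D$ be the part of the Fourier series of $f\bar Q$ with nonnegative frequencies. Orthogonality and symmetry give $f\bar Q=D+\bar z^N\bar D$. Hence, for every symmetric $P$,
$$fP\bar Q=2\operatorname{Re}(PD)\quad\text{on }\mathbb T. \tag{10}$$
Set $H=QD$. Then $2\operatorname{Re}H$ is the Poisson integral of $f|Q|^2$, so it is positive and at least $|Q|^2$. Also $|H(0)|=|\int f\bar Q|\le2T$.

Fix $\zeta$ and substitute $z(x)=(x+\zeta)/(1+\bar\zeta x)$. Define
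$$\check P(x)=(1+\bar\zeta x)^NP(z(x)),\qquad v(x)=f(z(x))\,|1+\bar\zeta x|^{-2N}.$$
The map $P\mapsto\check P$ is a linear bijection of $\mathcal P_N$ that commutes with $\#$, and $\check P(0)=P(\zeta)$. By (10) and the mean value property,
$$\int\check P\,\overline{\check Q}\,v=2\operatorname{Re}\big(\check P(0)D(\zeta)\big) \tag{11}$$
for all symmetric $\check P$.

The symmetric polynomials that vanish at zero span $\mathcal V$. So $\check Q\perp\mathcal V$ in $L_2(v)$, and $\check Q=aA_v+\bar aA_v^\#$ with $a=Q(\zeta)$. For $\check P=bA_v+\bar bA_v^\#$, the left side of (11) equals $2\sigma_v^2\operatorname{Re}\{b(\bar a+\bar\nu a)\}$, where $\nu=\nu(v)$. Since $b\in\mathbb C$ is arbitrary,
$$H(\zeta)=\sigma_v^2(|a|^2+\bar\nu a^2).$$
It follows that $|\arg H(\zeta)|\le\arcsin|\nu|$.

Now take
$$p(x)=(1+\bar\zeta x)^N-\bar\zeta^N(x+\zeta)^N .$$
The leading terms cancel, so $p\in\mathcal P_n$. On $\mathbb T$ we have $v|p|^2=f(z)|1-\bar\zeta^Nz^N|^2$ with $z=z(x)$. Multiplying $v$ by a constant does not change $\nu$. Lemma 1 therefore applies with $T$ replaced by
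$$T_\zeta=T\left(\frac{1+|\zeta|^N}{1-|\zeta|^N}\right)^2,$$
and it gives $|\arg H(\zeta)|\le\beta(T_\zeta)$. The function $\beta(\cdot)$ is smooth on $(1,\infty)$ and bounded by $\pi/2$. Hence $\beta(T_\zeta)\le\beta(T)+C_0|\zeta|^N$. ∎

**Step 3**

Without the term $C_0|\zeta|^N$, the next lemma would be Kolmogorov's weak type inequality applied to a power of $H$. We absorb that term by integrating over a contour that moves inward where $H$ is small.

**Lemma 3:** *Let $q=\pi/(2\beta)$. There are $b,C>0$, depending only on $T$, such that*
$$|\{\xi\in\mathbb T:|H(e^{-b/N}\xi)|>y\}|\le Cy^{-q}\qquad(y>0).$$

Proof: Put $Z=H/(H+y)$. Then $\operatorname{Re}Z>0$, $|Z|<1$ and $|1-Z|<1$. We claim that
$$\operatorname{Re}\{Z(\zeta)^q\}\ge\frac2\pi|Z(\zeta)|^{q+1}-C_1|\zeta|^N,\qquad C_1=2(q+1)C_0 . \tag{12}$$

Suppose first that $|\arg H|\le\beta$, and put $\varphi=|\arg Z|\le\beta$. The condition $|\arg(1/Z-1)|\le\beta$ gives $\sin(\beta-\varphi)\ge|Z|\sin\beta$. Therefore
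$$\cos q\varphi=\sin\{q(\beta-\varphi)\}\ge\frac{\beta-\varphi}{\beta}\ge\frac2\pi|Z|,$$
which is (12) without the last term.

In general, rotate the value $H(\zeta)$ into the sector through an angle at most $C_0|\zeta|^N$. The derivative of $Z^s$ with respect to $\log H$ is $sZ^s(1-Z)$, whose modulus is at most $s$. Using this for $s=q$ and $s=q+1$ proves (12).

For $|\xi|\le1$, define the analytic functions
$$Z_0(\xi)=Z(e^{-b/N}\xi),\qquad\Gamma(\xi)=bZ_0(\xi)^{-1/2},\qquad\zeta(\xi)=\xi e^{-\Gamma(\xi)/N}.$$
We have $|\arg\Gamma|<\pi/4$ and $|\Gamma|>b$. So $\zeta(\cdot)$ maps the closed disc into the open disc, and it fixes zero.

Fix $\xi\in\mathbb T$. The function $F(s)=Z(\xi e^{-s/N})$ maps the right half-plane into itself, and the Schwarz–Pick inequality gives $|F'/F|\le1/\operatorname{Re}s$. Integrate along the real segment from $b$ to $|\Gamma|$, and then along the circular arc to $\Gamma$. Since $\int_0^{\pi/4}\sec\theta\,d\theta<\log3$, we get
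$$|Z(\zeta(\xi))|\ge\frac{b}{3|\Gamma(\xi)|}|Z_0(\xi)|=\frac13|Z_0(\xi)|^{3/2}.$$

Apply the mean value property to $Z(\zeta(\xi))^q$ and use (12). With $q'=3(q+1)/2$ and $c_2=(2/\pi)3^{-q-1}$,
$$(C_0/y)^q\ge\operatorname{Re}\{Z(0)^q\}\ge\int\Big\{c_2|Z_0|^{q'}-C_1\exp\big(-b/\sqrt{2|Z_0|}\big)\Big\}.$$
Choose $b$ so large that $C_1\exp(-b/\sqrt{2x})\le c_2x^{q'}/2$ for all $0<x\le1$. This choice depends only on $T$. Then $\int|Z_0|^{q'}\le Cy^{-q}$. The lemma follows because $|H|>y$ implies $|Z|>1/2$. ∎

**Step 4**

We have $2q=1/\kappa$. Lemmas 2 and 3 thus bound $Q(e^{-b/N}\,\cdot)$ in weak $L_{1/\kappa}$, uniformly in $n$ and $f$.

We recover $Q$ by convolution with the kernel whose Fourier coefficients are $e^{b}e^{-b|j-N|/N}$. This is $e^bz^N$ times a Poisson kernel, so its $L_1$ norm is $e^b$. Since $1/\kappa>2$, weak $L_{1/\kappa}$ has an equivalent rotation invariant norm, and the bound passes to $Q$. As $A$ is a fixed linear combination of the two choices of $Q$, (7) follows.

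If $|J|\le\delta$, then (7) gives $\int_J|A|^2\le\delta\lambda^2+C\lambda^{2-1/\kappa}$. The choice $\lambda=\delta^{-\kappa}$ yields $\omega_n(f,\delta)\le C\delta^\gamma$.

Finally, Bernstein's inequality shows that $|A|>\|A\|_\infty/2$ on an open arc of length $1/n$. So (7) gives $\|A\|_\infty\le Cn^\kappa$. This proves part 1.

### 4.3 Proof of the lower bound

We construct $f$ together with an approximation to $A+A^\#$. The use of fractional powers of $1-z$ to produce growth comes from Aptekarev, Denisov and Tulyakov (2016) and Denisov (2016).

Let $\eta=b/\ell$, where $b\ge2$ is a large constant to be chosen, and put $\ell_0=2b$. Then $\eta\le1/2$ and $N\eta\ge2b$. The constants $c,C$ in this subsection do not depend on $b$.

**Step 1: a factorization.** Take a smooth even function $\chi$ with $0\le\chi\le1$, equal to $1$ on $[-\theta_0,\theta_0]$ and supported in $[-2\theta_0,2\theta_0]$. Define
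$$G_0=(1-(1-\eta)z)^{-\kappa},\qquad\phi=2\arg G_0,\qquad\Psi=f_0-r\chi\,(1-e^{i\phi}\cos\beta).$$
Then $|\phi|\le\beta$ and $\operatorname{Re}\Psi\ge\cos^2\beta$.

The function $S=\log\Psi-i\phi$ is constant on $[-\theta_0,\theta_0]$. It is therefore bounded, together with each of its derivatives, uniformly in $\eta$. Its Fourier coefficients are real because $S(-\theta)=\overline{S(\theta)}$.

Split the Fourier series as $S=S_2-\bar S_1$, where $S_1,S_2$ are analytic and $S_1(0)=0$. Both are smooth uniformly in $\eta$. Put $G=G_0e^{S_1}=\sum_{j\ge0}g_jz^j$. Then the $g_j$ are real, $g_0=1$, and
$$G(1)\ge c\eta^{-\kappa},\qquad\Psi\bar G=G_0e^{S_2}\ \text{ is analytic.} \tag{13}$$

**Step 2: the spectral density.** Define
$$\mu=\chi\,|1-e^{i\phi}\cos\beta|/\rho,\qquad\vartheta=\pi+\arg(1-e^{i\phi}\cos\beta)-2\operatorname{Im}\log G .$$
Both functions are smooth and periodic, since $\operatorname{Re}(1-e^{i\phi}\cos\beta)\ge1-\cos\beta>0$. They satisfy
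$$\rho r\,\mu e^{i\vartheta}G=(\Psi-f_0)\bar G . \tag{14}$$
From $|\phi|\le\beta$ we get $|1-e^{i\phi}\cos\beta|^2\le1-\cos^2\beta=\rho^2$, so $0\le\mu\le1$. Set
$$f(\theta)=f_0(\theta)+\mu(\theta)\{W(N\theta+\vartheta(\theta))-r\}.$$
On the support of $\mu$, this is a convex combination of $r$ and a value of $W$. Also $\mu$ is even and $\vartheta-\pi$ is odd. Hence $f\in\mathcal F_T$.

Write $\langle\theta\rangle=|\theta|+\eta$ for $|\theta|\le\pi$. It is comparable to $|1-(1-\eta)z|$. Differentiation in $\theta$ gives
$$|G^{(l)}|\le C\langle\theta\rangle^{-\kappa-l},\qquad|\mu^{(l)}|+|\vartheta^{(l)}|\le C\langle\theta\rangle^{-l},\qquad0\le l\le3. \tag{15}$$
For large $b$ we thus have $|\vartheta'|\le N/4$. In particular, the Fourier series of $W$ still converges in $L_2$ after composition with $N\theta+\vartheta$.

**Step 3: approximate orthogonality.** Expand $W$ and use (14) for the first harmonic. This gives
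$$fG=f_0G+z^N(\Psi-f_0)\bar G+U,\qquad U=\sum_{k\ne0,1}W_k\,\mu G\,e^{ik(N\theta+\vartheta)} .$$
Adding $z^N$ times the conjugate identity yields
$$f\,(G+z^N\bar G)=\overline{\Psi\bar G}+z^N\Psi\bar G+U+z^N\bar U . \tag{16}$$
By (13), the first two terms on the right have no frequencies in $\{1,\dots,n\}$.

For $1\le j\le n$ and $k\ne0,1$, the phase $\Phi=k(N\theta+\vartheta)-j\theta$ satisfies $|\Phi'|\ge|k|N/4$. Together with (15) and $N\langle\theta\rangle\ge1$, this gives
$$|(1/\Phi')^{(l)}|\le C(|k|N)^{-1}\langle\theta\rangle^{-l},\qquad l=0,1,2 .$$
Integrate by parts twice. By periodicity there are no boundary terms, so
$$\Big|\int\mu Ge^{i\Phi}\Big|\le\frac{C}{k^2N^2}\int\langle\theta\rangle^{-\kappa-2}\le\frac{C\Delta}{k^2N^2},\qquad\Delta=\eta^{-1-\kappa}.$$
Summing over $k$ shows that the Fourier coefficients of (16) at $1,\dots,n$ are at most $C\Delta/N^2$ in modulus. Similarly, (15) gives $|g_j|\le C\Delta/j^2$ for $j\ge1$.

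**Step 4: comparison with the true filter.** Let $G_n=\sum_{j\le n}g_jz^j$, $\tilde Q=G_n+G_n^\#$ and $Q=A+A^\#$. Let $\Pi$ be the unweighted orthogonal projection onto $\mathcal V$. By Step 3, $\|G-G_n\|_2\le C\Delta N^{-3/2}$, and hence $\|\Pi(f\tilde Q)\|_2\le C\Delta N^{-3/2}$.

We have $\tilde Q-Q\in\mathcal V$, and $Q\perp\mathcal V$ in $L_2(f)$. Therefore
$$\|\tilde Q-Q\|_2^2\le\int f|\tilde Q-Q|^2=\int f\tilde Q\,\overline{(\tilde Q-Q)}\le C\Delta N^{-3/2}\|\tilde Q-Q\|_2 .$$
By the Cauchy–Schwarz inequality, the absolute values of the coefficients of $\tilde Q-Q$ sum to at most $C\Delta/N$.

Also $\sum_{j\ge\ell/2}|g_j|\le C\Delta/\ell$. Consequently $A(1)=Q(1)/2$ and each sum in (8) differ from $G(1)$ by at most $C\Delta/\ell=C\eta^{-\kappa}/b$. In view of (13), a large fixed $b$ gives (8). This proves Proposition 1. ∎

## 5 Proofs of the main results

The proofs use Lemmas 4–7, which are given in Section 5.1.

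**Proof of Theorem 1:** *Upper bound.* Put $\delta=\min(1,\epsilon_n^2)$, $\omega=\omega_n(f,\delta)$ and $\lambda^2=\omega/\delta\ge1$. Since $\epsilon_n^2\le4L^2+1$, we have $\epsilon_n^2\le C\delta$.

The set $\{|A|>\lambda\}$ has measure at most $\delta$, since otherwise a subset of measure $\delta$ would contradict (3). Lemma 5 therefore gives a real polynomial $B=\sum_{j\le n}b_jz^j$ with
$$b_0=1,\qquad\|B\|_\infty\le5\lambda,\qquad\|A-B\|_2^2\le20\omega .$$

Let $k=\lfloor n/3\rfloor$. Let $B^+$ be the convolution of $B$ with the de la Vallée Poussin kernel whose multiplier is $1$ for $|j|\le k$ and $0$ for $|j|\ge2k$. This kernel has $L_1$ norm at most $3$. With $B^-=B-B^+$, we have $\|B^\pm\|_\infty\le20\lambda$. The coefficients satisfy $b_j^+=0$ for $j\ge2k$ and $b_j^-=0$ for $j\le k$.

Using the estimators of Lemma 4, set
$$\hat\Lambda=\sum_jb_j^+\hat u^+_{N-j}(X_{N-j})+\sum_jb_j^-\hat u^-_{N-j}(X_{N-j})+\sum_{j=1}^n(a_j-b_j)Y_{N-j}.$$
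Because of the supports of $b^\pm$, this uses only available observations. Its error is
$$\hat\Lambda-\Lambda(u)=\sum_jb_j^+e^+_{N-j}+\sum_jb_j^-e^-_{N-j}+\sum_j(a_j-b_j)\varepsilon_{N-j}.$$

Each process $e^\pm$ is stationary, and the spectral measure of its uncentered second moments has total mass at most $C\epsilon_n^2$. Each of the first two sums therefore has second moment at most $C\epsilon_n^2\|B^\pm\|_\infty^2\le C\omega$. The third has second moment at most $20T\omega$. Part 1 now follows from (2).

*Lower bound.* Let $K=\lfloor N^{1/(2\alpha+1)}\rfloor$, so that $K/N$ is within constant factors of $\epsilon_n^2$. Choose distinct points $\zeta_1,\dots,\zeta_K$, all in one rotated copy of the $N$th roots of unity, to maximize
$$\Sigma=N^{-1}\sum_{k\le K}|A(\zeta_k)|^2 .$$

Suppose $|J|\le K/N$. A uniformly rotated copy has on average at most $K$ points in $J$. Split these points into groups of size at most $K$ and average over the rotation. This gives $\int_J|A|^2\le2\Sigma$, so $\Sigma\ge\omega_n(f,K/N)/2$.

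Put $\zeta_k=1$ for $k>K$, and let $X_t=(\xi_k\zeta_k^t)_{k\ge1}$, where the $\xi_k$ are independent and uniform on $\mathbb T$. This is a design with marginal $h$. Use the prior $\theta_k=s_kN^{-1/2}$ for $k\le K$, with independent fair signs $s_k$, and $\theta_k=0$ otherwise. It is supported on $\mathcal E_\alpha$, and
$$\Lambda(u)=N^{-1/2}\sum_{k\le K}s_k\operatorname{Re}\{\xi_k\zeta_k^NA(\bar\zeta_k)\}.$$

Reveal the $\xi_k$ and the complex observations $\sum_k\theta_k\xi_k\zeta_k^t+\eta_t+i\eta_t'$ for $1\le t\le N$, where all $\eta_t,\eta'_t$ are independent standard normal. The original data can be simulated from these by taking real parts and adding independent Gaussian noise with spectral density $f-1$.

The vectors $(\zeta_k^t)_{1\le t\le N}$, $k\le K$, are orthogonal. So the revealed experiment reduces to independent observations $s_k+N(0,1)$. The signs are independent under the posterior, and each has expected posterior variance equal to an absolute constant $c_*>0$. Averaging over the $\xi_k$ shows that the Bayes risk is at least $c_*\Sigma/2$. ∎

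**Proof of Theorem 2:** The upper bound follows from Theorem 1 and part 1 of Proposition 1.

For the lower bound, apply part 2 of the proposition with $f_0\equiv r$ and $\ell=\lfloor N^{2\alpha/(2\alpha+d)}\rfloor$. Concatenate independent $n$-sweeps, as defined before Lemma 7, and shift time by a uniform position within a sweep. The result is a stationary design with uniform marginal. Lemma 7 gives $R_n\ge c\ell^{-\gamma}$, and $\ell^{-1}\asymp\epsilon_n^2$. ∎

**Proof of Theorem 3:** Write $\bar u=\int u\,dh$ and $u^\circ=u-\bar u$. Then
$$\Lambda(u)=\sum_ja_ju^\circ(X_{N-j})+A(1)\bar u .$$
The sample mean $\bar Y$ estimates $\bar u$ with risk at most $(L^2+T)/n$.

Estimate $u^\circ(X_t)$ by $(\hat u_t^+)^\circ(X_t)$ for $t>N/2$, and by $(\hat u_t^-)^\circ(X_t)$ otherwise. In an i.i.d. design, $X_t$ is independent of all the data at other times. The errors in the first group are therefore martingale differences, and those in the second group are martingale differences in reversed time. Centering does not increase their second moments. Since $\sum a_j^2\le T$, Lemma 4 gives the upper bound.

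For the lower bound, apply Lemma 6 to two constants at distance $c/\sqrt n$. This gives
$$R_n\ge cA(1)^2/n, \tag{17}$$
for every design and every even integrable $f\ge1$. The constant depends only on the interval in B3.

Next, regard a predictor as a function $\hat m(x)$ of the value $x$ of $X_N$. By (2), $m_{n,u}(x)-u(x)$ does not depend on $x$. The prediction risk is thus at least $E\|\hat m^\circ-u^\circ\|^2_{L_2(h)}$. So $\hat m^\circ+\bar Y$ estimates $u$ with risk at most the prediction risk plus $C/n$.

Our data can be simulated from data with i.i.d. standard normal errors. The result quoted in Section 2.2 then gives $R_n+C/n\ge c\epsilon_n^2$. Since $n\epsilon_n^2\to\infty$, the first assertion follows. The second follows from both parts of Proposition 1, with $\ell=\lfloor N/2\rfloor$. ∎

**Proof of Theorem 4:** For fixed $n$, the coefficients $a_j$ depend continuously on $f\ge1$ in the $L_1$ norm. We construct densities $f^{(i)}\in\mathcal F_T$, integers $n_i\uparrow\infty$, and nested closed $L_1$ balls $\mathcal B_i$ centered at $f^{(i)}$, with positive radii $d_i\to0$. Start with $f^{(0)}\equiv1$ and $d_0=1$.

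At stage $i$, choose $f_0$ and $\theta_0$ as in part 2 of Proposition 1, with
$$\|f_0-f^{(i-1)}\|_1+T\theta_0<d_{i-1}/2 .$$
This is possible by smoothing $f^{(i-1)}$ and modifying it on a short arc. The choice fixes the constant $c_1=c_{1,i}$ before $n_i$ is chosen.

For any large $n_i$, put $\ell_i=\lfloor(n_i+1)^{2\alpha/(2\alpha+d)}\rfloor$. The proposition supplies $f^{(i)}$ within distance $d_{i-1}/2$ of $f^{(i-1)}$. Choose $d_i<d_{i-1}/2$ so small that (8) holds at $(n_i,\ell_i)$, with constant $c_{1,i}/2$, for every even $f\ge1$ in $\mathcal B_i$. The limit $f$ of the $f^{(i)}$ lies in $\mathcal F_T$ and in every ball.

For the design, concatenate i.i.d. sweeps of random type. An $n_i$-sweep is chosen with probability proportional to $2^{-i}$ divided by its length, for $i\ge1$. The mean length is finite, so this regenerative process has a stationary ergodic version. Its marginal is uniform, and with probability $2^{-i}$ time $1$ falls at a uniform position in an $n_i$-sweep. Lemma 7 gives
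$$R_{n_i}\ge c\,2^{-i}c_{1,i}^2\,\epsilon_{n_i}^{2\gamma}.$$
Choosing $n_i$ so large that $\delta_{n_i}\le2^{-i}c_{1,i}^2/i$ proves part 1.

For part 2, repeat the construction with $T=i+1$ at stage $i$ and $\ell_i=\lfloor(n_i+1)/2\rfloor$. The limit is even, integrable and at least $1$. If $n_i$ is chosen large enough, (17) gives
$$R_{n_i}\ge c\,c_{1,i}^2\,n_i^{-\gamma(i+1)}\ge n_i^{-2\gamma(i+1)} .$$
Part 2 follows because $\gamma(T)\to0$ as $T\to\infty$.

The lower bounds used here and in Theorem 2 come from Lemma 6, which bounds the probability that the error reaches a threshold. The threshold tends to zero in Lemma 7, and it is bounded in (17) because $A(1)^2\le N\int f$. Clipping at a fixed level therefore changes only the constants. ∎

### 5.1 Proofs of the technical lemmas

The first lemma combines the mixture method of Yang and Barron (1999) with the averaging over suffixes used by Han, Jana and Wu (2023).

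**Lemma 4:** *Assume B1, $f\in\mathcal F_T$ and $n\ge3$, and let $k=\lfloor n/3\rfloor$. There are randomized estimators $\hat u_t^+$ and $\hat u_t^-$, based on the data at times in $(t-k,t)$ and $(t,t+k)$ respectively, with the following property. For every design and every $u\in\mathcal U$, each process $e_t^\pm=\hat u_t^\pm(X_t)-u(X_t)$ is stationary, and $E(e_t^\pm)^2\le C(L,T)\epsilon_n^2$.*

Proof: Add to the responses an independent stationary Gaussian process with spectral density $T-f$. The errors become i.i.d. $N(0,T)$.

Put the uniform prior on a maximal $\epsilon$-packing of $\mathcal U$, which is also an $\epsilon$-net. Let $\hat u_{t,j}$ be the posterior mean given the $j$ observations preceding time $t$, and define $\hat u_t^+=k^{-1}\sum_{j=0}^{k-1}\hat u_{t,j}$. The rule is the same at every $t$, so $e^+$ is stationary.

Given the design, let $p_j$ be the $N(u(X_{j+1}),T)$ density. Let $\hat p_j$ be the Bayes predictive density of response $j+1$ given the first $j$. Bound the joint mixture density below by the term of a net point nearest to $u$. The chain rule for Kullback–Leibler divergence then gives
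$$\sum_{j<k}E\,\mathrm{KL}(p_j\|\hat p_j)\le M(\epsilon)+k\epsilon^2/(2T).$$

Both densities have second moment at most $L^2+T$. By the Cauchy–Schwarz inequality, the squared difference of their means is at most
$$\int y^2(\sqrt{p_j}+\sqrt{\hat p_j})^2dy\cdot\int(\sqrt{p_j}-\sqrt{\hat p_j})^2dy\le4(L^2+T)\,\mathrm{KL}(p_j\|\hat p_j).$$
The mean of $\hat p_j$ is $\hat u_{j+1,j}(X_{j+1})$. By stationarity, its mean squared error equals that of $\hat u_{t,j}(X_t)$. Convexity gives
$$E(e_t^+)^2\le4(L^2+T)\{M(\epsilon)/k+\epsilon^2/(2T)\}.$$
Choose $\epsilon$ to attain the infimum defining $\epsilon_n^2$ within a factor of two. Reversing time gives $\hat u_t^-$. ∎

The next lemma uses truncation by an outer function, a standard device in the interpolation of Hardy spaces (see Kislyakov (1999)).

**Lemma 5:** *Let $\lambda\ge1$ and $I=\int_{\{|A|>\lambda\}}|A|^2$. There is $B\in\mathcal P_n$ with real coefficients such that $B(0)=1$, $\|B\|_\infty\le5\lambda$ and $\|A-B\|_2^2\le20I$.*

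Proof: Let $O$ be the outer function with $|O|=\min(1,\lambda/|A|)$ on $\mathbb T$ and $O(0)>0$. Its coefficients are real because $|A|$ is even. We have
$$\|1-O\|_2^2\le2(1-O(0))\le-2\log O(0)=\int\log^+(|A|^2/\lambda^2)\le I/\lambda^2 .$$
Hence $\|A(1-O)\|_2^2\le4I+\lambda^2\|1-O\|_2^2\le5I$.

Let $A^*=z^n\bar A$, and let $F$ be the Fejér kernel with coefficients $(1-|j|/n)_+$. Comparing coefficients shows that $A=F*A+z^n\overline{F*A^*}$. Put
$$B_0=F*(AO)+z^n\overline{F*(A^*O)}\in\mathcal P_n .$$
Convolution with $F$ is a contraction in $L_2$ and in $L_\infty$. So $\|B_0\|_\infty\le2\lambda$ and $\|A-B_0\|_2^2\le20I$.

Replace the constant coefficient of $B_0$ by $1$. This adds at most $1+2\lambda\le3\lambda$ to the uniform norm, and it does not increase the $L_2$ distance from $A$. ∎

**Lemma 6:** *Let $f\ge1$ and condition on the design. Suppose $\sum_{t\le n}(u_1-u_2)^2(X_t)\le C_2$, and choose $u$ uniformly from $\{u_1,u_2\}$. Then every estimator satisfies*
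$$P\big(|\hat\Lambda-\Lambda(u)|\ge|\Lambda(u_1)-\Lambda(u_2)|/2\big)\ge e^{-C_2/2}/4 .$$

Proof: The error covariance matrix dominates the identity. The divergence between the two laws of the data is thus at most $C_2/2$. By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $e^{-C_2/2}/2$ (Tsybakov (2009, Lemma 2.6)). Apply this to the test that selects the value $\Lambda(u_i)$ nearer to $\hat\Lambda$. ∎

Under B2, put $\ell=\lfloor N^{2\alpha/(2\alpha+d)}\rfloor$ and $K=\lceil(4N/\ell)^{1/d}\rceil$. An *$n$-sweep* is a randomly shifted grid with replications, formed as follows. Draw $\xi$ uniformly from $[0,1)^d$. Visit the points $(k+\xi)/K$, $k\in\{0,\dots,K-1\}^d$, in a fixed order, staying at each for a run of $\ell$ consecutive times. The sweep has length $\ell K^d\ge4N$, and its value at a uniformly chosen position has law $h$.

**Lemma 7:** *Assume B2 and $4\le\ell\le N/2$, and let $f\ge1$ satisfy (8). Suppose that, with probability $p$, time $1$ falls in an $n$-sweep, at a uniform position independent of the shift $\xi$. Then $R_n\ge c\,p\,c_1^2\ell^{-\gamma}$, where $c$ depends only on $\alpha$, $d$ and $c_0$.*

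Proof: Condition on the stated event. With probability at least $1/3$, time $1$ lies in one of the first $\lfloor K^d/2\rfloor$ runs. Condition on this as well. Then the times $1,\dots,N$ all lie in one sweep. The numbers of these times in the first and in the last observed run are each uniform on $\{1,\dots,\ell\}$.

Call the sum of $a_{N-t}$ over the times $t\in\{1,\dots,N\}$ in a run the *weight* of that run. A last run with $s$ such times has weight $\sum_{j<s}a_j$. A first run with $s-1$ such times has weight $\sum_{j<s}a_{N-j}$.

By (8), for each integer $s\in[\ell/2,\ell]$, one of these two numbers is at least $c_1\ell^\kappa/2$. One of the two ends therefore has this property for at least $\ell/4$ values of $s$. Also $\psi(\xi)=1$ with probability at least $2^{-d}$. So, with unconditional probability at least $2^{-d}p/12$, we have $\psi(\xi)=1$ and some run has weight at least $c_1\ell^\kappa/2$. No other run among the times $1,\dots,N$ visits the cell of that run.

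Put independent fair signs in (4). Reveal the design, including its division into runs, and all signs except that of the cell just found. The amplitude $\delta=c_0K^{-\alpha}$ is within constant factors of $\ell^{-1/2}$.

The two remaining functions differ by $2\delta$ at no more than $\ell$ observation times, and they agree at the others. Their values of $\Lambda$ differ by at least $c_1\delta\ell^\kappa$. Lemma 6 applies with $C_2=4\delta^2\ell\le C$, and gives
$$R_n\ge c\,p\,c_1^2\,\ell^{2\kappa-1}=c\,p\,c_1^2\,\ell^{-\gamma}.\qquad∎$$
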